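# Exact stability conditions for parametric minimax problems, with an application

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a semi-continuous quasiconvex-quasiconcave function on locally compact closed convex sets, all possible limits of the saddle value under epi/hypo-continuous perturbations within the same class are determined. Necessary and sufficient conditions follow for the continuity of the value and for the persistence of saddle points. A counterpart is proved in reflexive Banach spaces for perturbations uniform on bounded sets, and an application is made to fractional programming.

*Mathematics Subject Classification:* 49J35, 49K40, 90C31, 90C32.

*Key words and phrases:* Parametric minimax problem. Continuity of the saddle value. Stability of saddle points. Epi/hypo-convergence. Recession direction.

## 1. Introduction

Consider nonempty closed convex subsets $C,D$ of Hausdorff locally convex spaces $X,Y$. We call $f:C\times D\to\mathbb R$ a *quasi-saddle function* if it is quasiconvex and lsc (lower semi-continuous) in $x$, and quasiconcave and usc (upper semi-continuous) in $y$. A *perturbation* of $f$ is a family of quasi-saddle functions $F(u,\cdot,\cdot)$ on nonempty closed convex sets $C(u)\times D(u)$, indexed by a topological space $\Omega$, which reduces to $f,C,D$ at a point $u^*$. Put

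$$\gamma(u)=\inf_{x\in C(u)}\sup_{y\in D(u)}F(u,x,y),\qquad \eta(u)=\sup_{y\in D(u)}\inf_{x\in C(u)}F(u,x,y),$$

and $\gamma^*=\gamma(u^*)$, $\eta^*=\eta(u^*)$. We write $\sigma(u)$ for the common value when $\gamma(u)=\eta(u)$, and $S(u)$ for the set of saddle points. Our question is what $f$ alone determines about these objects as $u\to u^*$.

Call a perturbation *simple* if $C(u)\equiv C$, $D(u)\equiv D$, and $F$ is lsc in $(u,x)$ and usc in $(u,y)$. Tuy [16, Theorem 5] (see also [17]) studied simple perturbations under the condition

**(MN)** *For some nonempty finite sets $M\subset C$, $N\subset D$ and real numbers $\alpha<\gamma^*$, $\beta>\eta^*$, the sets $C^N=\{x\in C\mid \max_{y\in N}f(x,y)\le\beta\}$ and $D^M=\{y\in D\mid\min_{x\in M}f(x,y)\ge\alpha\}$ are nonempty and compact.*

His conclusion is that, near $u^*$, saddle points exist, $\sigma$ is continuous and $S$ is usc. From it he derives the finite-dimensional theorem of Golshtein [7], whose hypothesis is that $S(u^*)$ is nonempty and compact.

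Other stability theorems dispense with convexity, but impose compactness or tightness on the whole family. See Feinberg, Kasyanov and Zgurovsky [5], and the work [3], [8] which continues the convergence theory of Attouch and Wets [1]. Conditions at infinity have long served to prove existence for a single function [9], [11], [13, §37]. A model for a necessary and sufficient stability condition is Robinson's theorem on linear programs [12].

Our aim is an exact answer for quasi-saddle functions. For $\alpha\in[-\infty,+\infty)$, call $d\in X\setminus\{0\}$ an *$\alpha$-direction* if

$$x+td\in C,\qquad f(x+td,y)\le\max\{f(x,y),\alpha\}\qquad\forall x\in C,\ y\in D,\ t\ge0.\tag{1}$$

Let $a$ be the infimum of the $\alpha$ for which there is an $\alpha$-direction. Symmetrically, let $b$ be the supremum of the $\beta$ for which some $e\ne0$ satisfies $y+te\in D$ and $f(x,y+te)\ge\min\{f(x,y),\beta\}$ for all $x\in C$, $y\in D$, $t\ge 0$. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

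Suppose that the sets $C(u),D(u)$ lie in fixed locally compact closed convex sets, as they always do in finite dimensions. For perturbations that are merely epi/hypo-continuous at $u^*$ we prove the following.

1. The possible limits of the saddle value fill exactly the interval $[\min\{a,\gamma^*\},\ \max\{b,\eta^*\}]$. Neither (MN) nor the existence of a saddle value of $f$ is assumed.
2. The functions $\gamma,\eta$ are continuous at $u^*$ under all these perturbations if and only if $b\le\eta^*$ and $\gamma^*\le a$.
3. Saddle points survive all these perturbations if and only if both inequalities are strict. This is also equivalent to (MN), and to Golshtein's condition.

The third statement extends the theorems of Golshtein and Tuy to moving sets and a weaker continuity, and supplies their converse. The first two apply to problems that those theorems do not reach. For instance, the value may be stable although no saddle point exists.

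Theorem 5 of [16] is stated for arbitrary closed convex sets in reflexive Banach spaces. We show that it fails whenever one of the sets is not locally compact, for the weak as well as the norm topology. Our setting therefore includes every pair of sets on which that theorem is valid.

Section 2 contains a localization theorem for level sets. Section 3 constructs the extremal perturbations. The main results are proved in Section 4. Section 5 treats reflexive Banach spaces, and Section 6 computes the interval for generalized fractional programs.

## 2. Localization of the Level Sets

We shall use Sion's theorem [15]: *if a real function on a product of two nonempty convex sets is quasiconvex lsc in $x$ and quasiconcave usc in $y$, and one of the sets is compact, then its infsup equals its supinf.* Every statement below has a symmetric counterpart, obtained by exchanging the variables and changing the sign of the function.

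The first lemma is a standard fact on locally compact convex sets (cf. [4]).

**Lemma 1.** *Let $P\subset X$ be closed and convex, and let some $x_0\in P$ have a compact neighborhood in $P$. Then there is a continuous seminorm $p$ such that all the sets $P_r=\{x\in P\mid p(x)\le r\}$ are compact. In particular, $P$ is locally compact. If $(z_i)$ is a net in $P$ with $p(z_i)\to\infty$, a subnet of $z_i/p(z_i)$ converges to some $d$ with $p(d)=1$.*

*Proof.* Choose $p$ so that $B=\{x\in P\mid p(x-x_0)\le1\}$ is compact. By convexity, the closed set $P_r$ lies in $x_0+t(B-x_0)$ for large $t$, so it is compact. The points $x_0+(z_i-x_0)/p(z_i)$ eventually lie in $P_{p(x_0)+1}$, which gives the last assertion. ∎

In Sections 2–4, $C$ and $D$ are locally compact.

**Lemma 2.** *If $a<+\infty$, there is an $a$-direction $d$ with $p(d)=1$, where $p$ is given by Lemma 1 for $P=C$.*

*Proof.* Take $\alpha_k\downarrow a$, $\alpha_k$-directions $d_k$, and $x_0\in C$. A compact set contains no ray, so $p(d_k)>0$, and we may assume $p(d_k)=1$. The points $x_0+d_k$ lie in a compact set. Hence $(d_k)$ has a cluster point $d$, with $p(d)=1$. The level sets of $f(\cdot,y)$ are closed, so $d$ satisfies (1) with every $\alpha_k$, and therefore with $a$. ∎

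Consider a perturbation with $C(u)\subset P$ and $D(u)\subset Q$ for all $u$, where $P,Q$ are closed, convex and locally compact. Let $p,P_r$ and $q,Q_r$ be as in Lemma 1. Extend $f$ by $+\infty$ on $(P\setminus C)\times D$ and by $-\infty$ on $C\times(Q\setminus D)$. We call the perturbation *admissible* if it also satisfies the following conditions, in which $c$ is real.

**(E1)** If $x\in P$, $y\in D$, $f(x,y)>c$ and $W$ is a neighborhood of $y$, then $x$ has a neighborhood $V$ such that, for all $u$ near $u^*$,
$$D(u)\cap W\ne\emptyset,\qquad \sup_{y'\in D(u)\cap W}F(u,x',y')>c\quad\forall x'\in C(u)\cap V.$$

**(E2)** If $x\in C$, $y\in Q$, $f(x,y)<c$ and $V$ is a neighborhood of $x$, then $y$ has a neighborhood $W$ such that, for all $u$ near $u^*$,
$$C(u)\cap V\ne\emptyset,\qquad \inf_{x'\in C(u)\cap V}F(u,x',y')<c\quad\forall y'\in D(u)\cap W.$$

These are the epi/hypo-convergence conditions of [1], written for finite functions on moving sets. A simple perturbation is admissible: take $P=C$, $Q=D$, with $y'=y$ in (E1) and $x'=x$ in (E2). The conditions also hold when $F$ is continuous on $\Omega\times P\times Q$ and the maps $C(\cdot),D(\cdot)$ are closed and lsc at $u^*$. In general, they do not require $F$ to be continuous in $u$.

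In (E1) the good point $y'$ depends on $x'$. The next lemma removes this dependence.

**Lemma 3.** *Let the perturbation be admissible, let $K\subset P$ be nonempty and compact, and let $W\subset Y$ be open and convex. Suppose that for every $x\in K$ there is $y\in D\cap W$ with $f(x,y)>c$. Then, for $u$ near $u^*$,*
$$\sup_{y\in D(u)\cap W}F(u,x,y)>c\qquad\forall x\in K\cap C(u).\tag{2}$$
*If $K$ is also convex, then for $u$ near $u^*$ there is $y_u\in D(u)\cap W$ with $F(u,\cdot,y_u)>c$ on $K\cap C(u)$.*

*Proof.* Cover $K$ by finitely many of the neighborhoods given by (E1). This yields (2), and also $D(u)\cap W\neq\emptyset$.

Now let $K$ be convex. We may assume $K\cap C(u)\ne\emptyset$. The left side of (2) is lsc in $x$, so its minimum over this compact convex set exceeds $c$. Sion's theorem provides $y_u$. ∎

For real $c$ and $r>0$, define the closed convex set
$$E(u,c,r)=\{x\in C(u)\mid F(u,x,y)\le c\ \ \forall y\in D(u)\cap Q_r\}.$$
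It decreases as $r$ increases. Since $D(u)\cap Q_r$ is compact and convex, Sion's theorem shows that
$$c>\eta(u)\ \Longrightarrow\ E(u,c,r)\ne\emptyset.\tag{3}$$

**Theorem 1.** *For an admissible perturbation and any real $\alpha<a$, there is $r>0$ such that $E(u,\alpha,r)\subset P_r$ for all $u$ near $u^*$.*

*Proof.* Otherwise there are nets $u_i\to u^*$, $r_i\to\infty$ and $z_i\in E(u_i,\alpha,r_i)$ with $p(z_i)>r_i$. By Lemma 1 we may assume $z_i/p(z_i)\to d\ne0$. We show that $d$ is an $\alpha$-direction, contrary to $\alpha<a$.

Fix $x\in C$, $y\in D$, $t>0$ and a real $c>\max\{f(x,y),\alpha\}$. Put $w=x+td$ and $\lambda_i=t/p(z_i)$. Then $w=\lim\,[(1-\lambda_i)x+\lambda_iz_i]\in P$. It suffices to prove $f(w,y)\le c$, which also implies $w\in C$.

Suppose $f(w,y)>c$. The extended functions $f(\cdot,y)$ and $f(x,\cdot)$ are lsc on $P$ and usc on $Q$, respectively. So there are continuous seminorms $p'\ge p$ and $q'\ge q$ such that
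$$f(\cdot,y)>c\ \text{ on }K=\{x'\in P\mid p'(x'-w)\le2\},$$
$$f(x,\cdot)<c\ \text{ on }L=\{y'\in Q\mid q'(y'-y)\le1\}.$$
Both sets are compact and convex. Apply Lemma 3 to $K$ and $W=\{q'(\cdot-y)<1\}$, and its counterpart to $L$ and $V=\{p'(\cdot-x)<1\}$. Eventually we obtain $y_i\in D(u_i)\cap W$ and $x_i\in C(u_i)\cap V$ with
$$F(u_i,\cdot,y_i)>c\ \text{ on }K\cap C(u_i),\qquad F(u_i,x_i,\cdot)<c\ \text{ on }L\cap D(u_i).\tag{4}$$

Since $y_i\in L$, we have $F(u_i,x_i,y_i)<c$. Eventually $L\subset Q_{r_i}$, so also $F(u_i,z_i,y_i)\le\alpha<c$. By quasiconvexity, the point $w_i=(1-\lambda_i)x_i+\lambda_iz_i\in C(u_i)$ satisfies $F(u_i,w_i,y_i)<c$. On the other hand, eventually
$$p'(w_i-w)\le p'(x_i-x)+\lambda_ip'(x_i)+p'(\lambda_iz_i-td)\le2.$$
Thus $w_i\in K$, contradicting (4). ∎

**Remark 1.** Confining level sets by means of segments is the idea of [16, Theorem 1]. Here no level set is assumed compact, and $\alpha$ may lie below the saddle value. Condition (1) says that all the truncations $\max\{f(\cdot,y),\alpha\}$ are nonincreasing along $d$. For a single quasiconvex function, directions of nonincrease are those detected by the $q$-asymptotic function of [6], which is used for stability questions in [10].

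## 3. The Basic Construction

Quasiconvexity is not preserved by addition, so we perturb $f$ by modifying its level sets.

**Lemma 4.** *Let $K\subset C$ be nonempty, compact and convex. To each real $c$ and each compact convex $A\subset K$, possibly empty, assign a closed convex set $\Phi(c,A)\subset C$. Assume that $\Phi(c,A)$ is nondecreasing in $c$, that*
$$\Phi(c,A)=\Phi(c,\emptyset)\cup\bigcup_{x'\in A}\Phi(c,\{x'\}),\tag{5}$$
*and that, for some real $c_0<c_1$, $\Phi(c,A)=A$ when $c\le c_0$ and $\Phi(c,A)=C$ when $c\ge c_1$. Put $A(c,y)=\{x\in K\mid f(x,y)\le c\}$. Then*
$$G(x,y)=\inf\{c\mid x\in\Phi(c,A(c,y))\}$$
*is a quasi-saddle function on $C\times D$.*

*Proof.* Since $f(\cdot,y)$ is bounded below on $K$, the function $G$ is finite. The sets $\Phi(c,A(c,y))$ are nondecreasing in $c$. Hence
$$\{x\mid G(x,y)\le c\}=\bigcap_{c'>c}\Phi(c',A(c',y))$$
is closed and convex.

Put $h(x)=\inf\{c\mid x\in\Phi(c,\emptyset)\}$ and $h(x,x')=\inf\{c\mid x\in\Phi(c,\{x'\})\}$. By (5),
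$$G(x,y)=\min\Big\{h(x),\ \inf_{x'\in K}\max\{f(x',y),h(x,x')\}\Big\}.$$
So $G(x,\cdot)$ is an infimum of usc quasiconcave functions, and is itself usc and quasiconcave. ∎

From now on $\Omega_0=\{0,1,\frac12,\frac13,\dots\}$, with $u^*=0$.

**Theorem 2.** *Let $a\le s\le\gamma^*$, where $s<+\infty$ and $\gamma^*>-\infty$. There is a simple perturbation on $\Omega_0$ such that*
$$\eta(1/k)=\gamma(1/k)\to s,\qquad S(1/k)=\emptyset\quad\forall k.$$
*If $X,Y$ are finite-dimensional and $f$ is continuous, $F$ can be chosen continuous on $\Omega_0\times C\times D$.*

*Proof.* After a translation, $0\in C$. Take $p$ and $d$ from Lemma 2, and put $C_k=\{x\in C\mid p(x)\le k\}$. Choose real numbers $\alpha_k\to s$ with $\alpha_k<\min\{\gamma^*,k\}$. With $\tau_k(c)=k^2+1/(c-\alpha_k)$, define
$$\Phi_k(c,A)=\begin{cases}A,&c\le\alpha_k,\\ \operatorname{conv}(A\cup\{\tau_k(c)d\})+\mathbb R_+d,&\alpha_k<c<k,\\ C,&c\ge k.\end{cases}$$
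The middle set lies in $C$. It is closed, being the sum of a compact set and a closed ray. It increases with $c$ because $\tau_k$ decreases. Property (5) holds because $A$ is convex.

Lemma 4 with $K=C_k$ therefore gives a quasi-saddle function $F_k$. We write $A_k(c,y)$ for the corresponding sets $A(c,y)$, and put $F(1/k,\cdot,\cdot)=F_k$.

*Step 1: the value.* For $\alpha_k<c<k$ we have $F_k(\tau_k(c)d,y)\le c$ for every $y$. Thus $\gamma(1/k)\le\alpha_k$. By Sion's theorem,
$$\sup_{y\in D}\min_{x\in C_k}f(x,y)=\min_{x\in C_k}\sup_{y\in D}f(x,y)\ge\gamma^*>\alpha_k.\tag{6}$$
So there is $y_k\in D$ such that $A_k(c,y_k)=\emptyset$ for $c$ slightly above $\alpha_k$. For these $c$, the set $\Phi_k(c,A_k(c,y_k))$ is the ray $\{td\mid t\ge\tau_k(c)\}$. These rays have empty intersection, so
$$F_k(x,y_k)>\alpha_k\qquad\forall x\in C.\tag{7}$$
Consequently $\eta(1/k)=\gamma(1/k)=\alpha_k$. The infimum defining $\gamma(1/k)$ is not attained, so $S(1/k)=\emptyset$.

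*Step 2: semi-continuity.* Only $u=0$ needs attention. Since $A\subset\Phi_k(c,A)$,
$$F_k\le f\quad\text{on }C_k\times D.\tag{8}$$
This gives upper semi-continuity in $(u,y)$.

We claim that for every real $c$ and all large $k$ the following holds, for all $y\in D$ and all $z\in C_k\cap\Phi_k(c,A_k(c,y))$:
$$\exists\lambda\in[0,2/k]:\qquad \frac z{1-\lambda}\in C,\quad f\Big(\frac z{1-\lambda},y\Big)\le c.\tag{9}$$

When $c\le\alpha_k$, take $\lambda=0$. This settles the case $c<s$. It remains to consider $c\ge s$ with $\alpha_k<c<k$ and $k\ge3$. The set $A_k(c,y)$ is then nonempty, since otherwise $p(z)>k^2$. Hence
$$z=(1-\lambda)x'+td,\qquad x'\in A_k(c,y),\quad 0\le\lambda\le1,\quad t\ge\lambda k^2.$$
Now $t=p(td)\le p(z)+p(x')\le2k$, so $\lambda\le2/k$. The point $z/(1-\lambda)$ belongs to $x'+\mathbb R_+d$. Since $d$ is an $a$-direction and $a\le c$, (9) follows.

If $f(x,y)>c$, then $x$ lies outside the closed set $\{x'\in C\mid f(x',y)\le c\}$. So does $z/(1-\lambda)$ when $z$ is near $x$ and $\lambda$ is near $0$. By (9), $F_k(z,y)\ge c$ for all large $k$ and all $z$ in a fixed $p$-bounded neighborhood of $x$ in $C$. Thus $F$ is lsc in $(u,x)$.

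*Step 3: the continuous case.* Use Euclidean norms, and take the norm for $p$. If $f$ is continuous, (8) and (9) show that $F_k\to f$ uniformly on compact sets. We regularize by level sums (cf. [14]). Choose $m_k>\max\{k,|\alpha_k|\}$, and put $G_k=\max\{F_k,-m_k\}$ and
$$G_k'(x,y)=\inf_{x'\in C}\max\{G_k(x',y),\ m_k(2k\|x-x'\|-1)\},$$
$$H_k(x,y)=\sup_{y'\in D}\min\{G_k'(x,y'),\ m_k(1-2k\|y-y'\|)\}.$$

The function $G'_k$ is quasiconvex in $x$, as the marginal of a function quasiconvex in $(x,x')$. It is quasiconcave in $y$, as an infimum of such functions. Symmetrically, $H_k$ retains both properties. Also, $H_k$ is $2km_k$-Lipschitz in each variable. Since $|G_k|\le m_k$,
$$\min_{x'\in C,\ \|x'-x\|\le1/k}G_k(x',y)\ \le\ H_k(x,y)\ \le\max_{y'\in D,\ \|y'-y\|\le1/k}G_k(x,y').$$
Hence $H_k\to f$ uniformly on compact sets, $\inf_x\sup_yH_k\le\alpha_k$, and $H_k$ satisfies (7). We may therefore replace $F_k$ by $H_k$. ∎

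## 4. Stability of the Saddle Value and of the Saddle Point

Put
$$\sigma_-=\min\{a,\gamma^*\},\qquad \sigma_+=\max\{b,\eta^*\}.$$
Lower and upper limits are taken over full neighborhoods of $u^*$, including $u^*$ itself.

**Theorem 3.** *Let $f$ be any quasi-saddle function on locally compact closed convex sets $C,D$.*

(i) *Every admissible perturbation satisfies*
$$\sigma_-\le\liminf_{u\to u^*}\eta(u)\le\limsup_{u\to u^*}\gamma(u)\le\sigma_+.$$

(ii) *For every $s\in[\sigma_-,\sigma_+]$, finite or not, there is a simple perturbation on $\Omega_0$ with $\eta(1/k)=\gamma(1/k)\to s$. It can be chosen jointly continuous if $X,Y$ are finite-dimensional and $f$ is continuous.*

*Proof.* (i) Let $\alpha<\sigma_-$ be real. Take $r$ from Theorem 1, enlarged so that $P_r\ne\emptyset$. Since $\alpha<\gamma^*$, Lemma 3 applies with $K=P_r$, $W=Y$ and $c=\alpha$. For $u$ near $u^*$ it gives $y_u\in D(u)$ with $F(u,\cdot,y_u)>\alpha$ on $P_r\cap C(u)$.

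If $r'\ge\max\{r,q(y_u)\}$, the set $E(u,\alpha,r')$ is both contained in $P_r$ and disjoint from it. It is therefore empty, and (3) gives $\eta(u)\ge\alpha$. The upper bound is symmetric.

(ii) If $s<\gamma^*$, then $s\ge\sigma_-$ forces $a\le s$, and Theorem 2 applies. If $s>\eta^*$, its counterpart applies. Otherwise $s=\eta^*=\gamma^*$, and the constant perturbation will do. ∎

**Corollary 1.** *In the setting of Theorem 3, $\gamma$ is lsc at $u^*$ under every admissible perturbation if and only if $\gamma^*\le a$. Likewise, $\eta$ is usc at $u^*$ under every admissible perturbation if and only if $b\le\eta^*$. Either inequality implies $\eta^*=\gamma^*$. Together they are necessary and sufficient for $\eta$ and $\gamma$ to be continuous at $u^*$ under every admissible perturbation. The same holds with "simple" in place of "admissible".*

*Proof.* The two inequalities mean $\sigma_-=\gamma^*$ and $\sigma_+=\eta^*$, respectively. Apply Theorem 3, noting that (i) includes $\sigma_-\le\eta^*\le\gamma^*\le\sigma_+$. ∎

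For saddle points, the inequalities must be strict.

**Theorem 4.** *For a quasi-saddle function $f$ on locally compact closed convex sets $C,D$, the following are equivalent:*

(i) *for every admissible perturbation, $S(u)\ne\emptyset$ on a neighborhood of $u^*$;*

(ii) *the same holds for every simple perturbation on $\Omega_0$;*

(iii) *$\eta^*<a$ and $b<\gamma^*$;*

(iv) *$S(u^*)$ is nonempty and compact;*

(v) *condition* (MN) *holds.*

*Under these conditions $\eta^*=\gamma^*$. Moreover, for every admissible perturbation, $S(u)$ is compact and convex near $u^*$, $\sigma$ is continuous at $u^*$, and $S$ is usc at $u^*$.*

*Proof.* The implication (i)⇒(ii) is clear.

(ii)⇒(iii). The function $f$ itself has a saddle point, so $\eta^*=\gamma^*$ is finite. If $a\le\eta^*$, Theorem 2 with $s=\gamma^*$ contradicts (ii). The inequality for $b$ is symmetric.

(iii)⇒(i), (iv) and the final assertions. From $\min\{a,\gamma^*\}\le\eta^*<a$ we get $\eta^*=\gamma^*$. This value $\sigma^*$ lies strictly between $b$ and $a$, so it is finite. By Theorem 3, $\eta(u)$ and $\gamma(u)$ tend to $\sigma^*$.

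Fix $\alpha\in(\sigma^*,a)$ and take $r$ from Theorem 1. For $u$ near $u^*$ we have $\eta(u)<\alpha$. The sets $E(u,c,r')$ with $\eta(u)<c\le\alpha$ and $r'\ge r$ are then closed subsets of $P_r$. By (3) they have the finite intersection property. Their intersection
$$C^*(u)=\{x\in C(u)\mid \sup_{y\in D(u)}F(u,x,y)\le\eta(u)\}$$
is therefore nonempty, compact and convex. So $\gamma(u)=\eta(u)$, and $C^*(u)$ is the set where the infimum defining $\gamma(u)$ is attained. With the symmetric set $D^*(u)$ we obtain $S(u)=C^*(u)\times D^*(u)$.

Let $O\supset C^*(u^*)$ be open. On the compact set $P_r\setminus O$ the lsc function $\sup_{y\in D}f(\cdot,y)$ exceeds $\sigma^*$, hence it exceeds some $c>\sigma^*$. By (2), for $u$ near $u^*$,
$$\sup_{y\in D(u)}F(u,x,y)>c>\sigma(u)\qquad\forall x\in C(u)\cap(P_r\setminus O).$$
Thus $C^*(u)\subset O$. The same argument applies to $D^*$. Every open set containing the compact product $C^*(u^*)\times D^*(u^*)$ contains a product of open neighborhoods of the factors. So $S$ is usc at $u^*$.

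(iv)⇒(v). Write $S(u^*)=C^*\times D^*$, with saddle value $\sigma^*$. Take $P=C$ and $r>\max_{C^*}p$. The compact set $\Sigma=\{x\in C\mid p(x)=r\}$ is covered by the relatively open sets $\{f(\cdot,y)>\beta\}$, where $y\in D$ and $\beta>\sigma^*$. Hence $C^N\cap\Sigma=\emptyset$ for some nonempty finite $N$ and some $\beta>\sigma^*$. The closed convex set $C^N$ contains $C^*$, so it lies in $P_r$ and is compact. The set $D^M$ is obtained symmetrically.

(v)⇒(iii). A $\beta$-direction would produce a ray in $C^N$. So $a\ge\beta>\eta^*$, and symmetrically $b<\gamma^*$. ∎

Applying Theorem 4 at each point gives the following.

**Corollary 2.** *Suppose that the family is admissible at every point of $\Omega$, as is a simple perturbation on locally compact sets. Then the set of $u$ for which $S(u)$ is nonempty and compact is open. On this set $\sigma$ is continuous and $S$ is usc.*

With (v)⇒(iv), this recovers [16, Theorem 5] on locally compact sets, as well as Golshtein's theorem.

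**Remark 2.** By the last assertion of Theorem 2, if $f$ is continuous and the dimensions are finite, it is enough in (ii) to test jointly continuous perturbations. Golshtein's hypothesis is thus necessary in his original setting.

**Remark 3.** A convex function that is bounded above on a ray is nonincreasing along it. Hence $a$ and $b$ are infinite for convex-concave $f$. If such an $f$ has a finite saddle value, the criteria of Corollary 1 and Theorem 4 coincide. Section 6 shows that for fractional functions they differ on an open set of data.

## 5. Reflexive Banach Spaces

The proof of [16, Theorem 1] treats a shell around a compact set as compact. This step is not available in infinite dimensions, and the next result shows that it cannot be circumvented.

**Theorem 5.** *Let $X$ be a reflexive Banach space, with either its norm or its weak topology. Let $C\subset X$ be closed, convex and not locally compact in that topology, and let $D$ be any nonempty closed convex set. Then some quasi-saddle function on $C\times D$ satisfying* (MN) *has a simple perturbation on $\Omega_0$ with $\sigma(0)=0$ and $\sigma(1/k)=-1$ for all $k$.*

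*Proof.* Assume $0\in C$. By Lemma 1, $0$ has no compact neighborhood in $C$. We first find points $x_k\in C$ such that

(A) some neighborhood of $0$ contains no $x_k$;

(B) every $x\neq0$ has a neighborhood missing the segment $[0,x_k]$ for all large $k$.

For the norm topology, take a bounded sequence in $C\setminus\{0\}$ with no cluster point. Then (A) is clear. If points of $[0,x_k]$ converged to some $x\ne0$ along a subsequence, a further subsequence of $(x_k)$ would converge. This gives (B).

For the weak topology, $0$ lies in the weak closure of $\{x\in C\mid\|x\|=R\}$ for every $R>0$. Otherwise a closed convex weak neighborhood of $0$ would meet $C$ in a bounded, hence weakly compact, set. By the Eberlein–Šmulian theorem, each of these sets with $R=2^k$ contains a weakly null sequence.

These sequences span a separable reflexive subspace, whose unit ball is weakly metrizable. A diagonal choice gives weakly null unit vectors $e_k$ with $2^ke_k\in C$. Every weakly null sequence of unit vectors has a basic subsequence [2]. Pass to one and renumber; by convexity we still have $x_k:=2^ke_k\in C$. Extend the coefficient functionals to a bounded sequence $(e_k^*)$ in $X^*$.

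The functional $\sum_j2^{-j}e_j^*$ equals $1$ at every $x_k$, which proves (A). A point $x\ne0$ either lies outside the closed span of the $e_k$, or satisfies $e_j^*(x)\ne0$ for some $j$. In both cases (B) follows.

Now let $\varphi(0,x)$ equal $0$ at $x=0$ and $1$ elsewhere. Let $\varphi(1/k,x)$ equal $-1$ at $x_k$, $0$ on the rest of $[0,x_k]$, and $1$ elsewhere. These functions are quasiconvex, and $\varphi(u,x)\le\varphi(0,x)$. By (A) and (B), $\varphi$ is lsc in $(u,x)$.

Fix $y_0\in D$. Put $F(u,x,y_0)=\varphi(u,x)$, and $F(u,x,y)=-2$ for $y\ne y_0$. This is a simple perturbation with the stated values. Condition (MN) holds with $M=\{0\}$, $N=\{y_0\}$ and $\beta=-\alpha=\frac12$. ∎

An exact interval is still available for a different class of perturbations. Let $X,Y$ be reflexive Banach spaces with their weak topologies, and let $C,D$ be arbitrary nonempty closed convex sets. Write $C_r,D_r$ for their intersections with the closed balls of radius $r$ about the origin. Call a perturbation *uniform* if $C(u)\equiv C$, $D(u)\equiv D$, and $F(u,\cdot,\cdot)\to f$ uniformly on every $C_r\times D_r$ as $u\to u^*$.

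Directions are now replaced by distant points. Let $\hat a$ be the infimum of the real $\alpha$ such that, for every $r>0$, some $z\in C\setminus C_r$ satisfies
$$f(w,y)\le\max\{f(x,y),\alpha\}+1/r\qquad\forall x\in C_r,\ y\in D_r,\ w\in[x,z]\cap C_r.\tag{10}$$
Define $\hat b$ symmetrically.

**Theorem 6.** *In this setting, let $f$ be a quasi-saddle function.*

(i) *Every uniform perturbation satisfies*
$$\min\{\hat a,\gamma^*\}\le\liminf_{u\to u^*}\eta(u)\le\limsup_{u\to u^*}\gamma(u)\le\max\{\hat b,\eta^*\}.$$

(ii) *If $f$ is bounded on bounded sets, every $s$ in the closed interval between these bounds is the limit of $\eta(1/k)=\gamma(1/k)$ for some uniform perturbation on $\Omega_0$.*

(iii) *Suppose $\eta^*<\hat a$ and $\hat b<\gamma^*$, which is the case under* (MN). *Then, for every uniform perturbation, $S(u)$ is nonempty and weakly compact near $u^*$, $\sigma$ is continuous at $u^*$, and $S$ is weakly usc at $u^*$.*

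*Proof.* Take $P=C$, $Q=D$, and the norms for $p,q$. The sets $C_r,D_r$ are weakly compact, so (3) holds. Apart from this, the proof of Theorem 3(i) and the derivation of the consequences of Theorem 4(iii) use only Lemma 3 with $W=Y$ and Theorem 1. We verify these two statements, with $\hat a$ in place of $a$.

Under the hypothesis of Lemma 3, compactness gives a finite $N\subset D$ and $c'>c$ with $\max_{y\in N}f(\cdot,y)>c'$ on $K$. Uniform convergence yields (2), and Sion's theorem yields $y_u$ as before.

If $\alpha<\hat a$, there is $r$ for which no $z\in C\setminus C_r$ satisfies (10). When $|F(u,\cdot,\cdot)-f|\le1/(2r)$ on $C_r\times D_r$, quasiconvexity of $F(u,\cdot,y)$ shows that every $z\in E(u,\alpha,r)$ satisfies (10). So $E(u,\alpha,r)\subset C_r$.

This proves (i), and also (iii) except for the statement on (MN). Assume (MN), and take $\eta^*<\beta'<\beta$. By (3), some $x\in C$ has $\max_{y\in N}f(x,y)\le\beta'$. Choose $r>\sup_{x'\in C^N}\|x'\|$ with $N\subset D_r$ and $1/r<\beta-\beta'$. If $\hat a<\beta'$, then (10) with $\alpha=\beta'$ produces a point of norm $r$ in $C^N$, which is impossible. Hence $\hat a>\eta^*$, and symmetrically $\hat b<\gamma^*$.

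(ii) As in Theorem 3, it suffices to treat $\hat a\le s<\gamma^*$. Choose $\alpha_k\to s$ with $s<\alpha_k<\gamma^*$. We consider only $k$ so large that $C_k,D_k$ are nonempty, and renumber at the end. Take $z_k\in C\setminus C_k$ satisfying (10) for $r=k$ and $\alpha=\alpha_k$. Take $m_k>\alpha_k$ with $f\le m_k$ on $C_k\times D_k$. Apply Lemma 4 with $K=C_k$ and
$$\Phi(c,A)=\begin{cases}A,&c<\alpha_k,\\ \operatorname{conv}(A\cup\{z_k\}),&\alpha_k\le c<m_k,\\ C,&c\ge m_k.\end{cases}$$

The resulting function $F_k$ satisfies (8). By (10), if $y\in D_k$ and $w\in C_k\cap\Phi(c,A(c,y))$, then $f(w,y)\le c+1/k$. Hence $|F_k-f|\le1/k$ on $C_k\times D_k$. Finally, $F_k(z_k,\cdot)\le\alpha_k$, while (6) gives $y_k$ with $F_k(\cdot,y_k)\ge\alpha_k$. So $F_k$ has saddle value $\alpha_k$. ∎

## 6. An application: generalized fractional programming

Let $g^0,\dots,g^n$ and $h^0,\dots,h^n$ be vectors in $\mathbb R^m$, the $h^j$ having positive components. Consider the program
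$$v=\inf_{x\in\mathbb R^n_+}\ \max_{1\le i\le m}\ \frac{g^0_i+\sum_jx_jg^j_i}{h^0_i+\sum_jx_jh^j_i}.\tag{FP}$$
With $C=\mathbb R^n_+$ and $D$ the unit simplex of $\mathbb R^m$, this is the infsup problem for the quasi-saddle function
$$f(x,y)=\frac{\langle y,g^0+\sum_jx_jg^j\rangle}{\langle y,h^0+\sum_jx_jh^j\rangle}.$$
Define
$$\rho_j(y)=\frac{\langle y,g^j\rangle}{\langle y,h^j\rangle},\qquad\mu(y)=\min_{0\le j\le n}\rho_j(y),\qquad\theta_j=\sup\{\rho_j(y)\mid y\in D,\ \rho_j(y)>\mu(y)\}.$$

**Theorem 7.** *The limits of the saddle value under admissible perturbations of this function $f$ form exactly the interval $[\min\{v,\theta_1,\dots,\theta_n\},\ v]$.*

*Proof.* The number $f(x,y)$ is a weighted mean of the $\rho_j(y)$, with positive weight on $\rho_0(y)$. By varying $x$, any one weight can be made to approach $1$. So $\inf_xf(x,y)=\mu(y)$. Since $D$ is compact, $b=-\infty$ and $v=\gamma^*=\eta^*=\max_D\mu$.

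For $d\in\mathbb R^n_+\setminus\{0\}$, the function $t\mapsto f(x+td,y)$ moves monotonically from $f(x,y)$ towards
$$\rho(d,y)=\frac{\langle y,\sum_jd_jg^j\rangle}{\langle y,\sum_jd_jh^j\rangle}.$$
Hence $d$ is an $\alpha$-direction exactly when $\rho(d,y)\le\max\{\mu(y),\alpha\}$ for all $y$. It follows that $a=\inf_d\theta(d)$, where
$$\theta(d)=\sup\{\rho(d,y)\mid y\in D,\ \rho(d,y)>\mu(y)\}.$$

If the functions $\rho_j$ with $d_j>0$ all coincide on $D$, then $\theta(d)=\theta_j$ for these $j$. This case includes the coordinate vectors. Otherwise two of these rational functions differ on a dense subset of $D$. There $\rho(d,\cdot)>\mu$, so $\theta(d)\ge\max_D\mu=v$ by continuity. Thus $\min\{a,v\}=\min\{v,\theta_1,\dots,\theta_n\}$, and Theorem 3 applies. ∎

For example, take the two ratios $(2+x)/(1+x)$ and $-1/(1+x)$ on $\mathbb R_+$. Here $\rho_0=3y_1-1$ and $\rho_1=y_1$, so $v=1$ and $\theta_1=\frac12$. The limit of the perturbed values can be any number in $[\frac12,1]$, and no other.

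**Remark 4.** Consider the program
$$\inf_{x\in\mathbb R^2_+}\ \max\Big\{\frac{2+2x_1}{1+x_1+x_2},\ \frac{2+2x_2}{1+x_1+x_2}\Big\}.$$
Here $\rho_0=2$, $\rho_1=2y_1$, $\rho_2=2y_2$ and $v=1$. For these data and all nearby data, the numbers $\min_D\rho_0$, $\rho_1(1,0)$ and $\rho_2(0,1)$ exceed $v$. The last two inequalities give $\theta_1,\theta_2>v$. So the value is continuous under every admissible perturbation, whether fractional or not.

The first inequality gives $f(x,y^*)>v$ for all $x$, where $y^*$ maximizes $\mu$. So (FP) has no optimal solution, and by Theorem 4 both (MN) and Golshtein's condition fail. Corollary 1 thus establishes stability of the value on an open set of problems to which neither of those conditions applies.
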